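# A short proof of the Ingster–Suslina sharp asymptotics for small type I errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Gaussian sequence model, we consider detection of a signal that lies in a Sobolev ellipsoid and outside an $l^2$-ball. For levels $\alpha$ that tend to zero, but not too fast, Ingster and Suslina showed that the minimax type II error probability is $\Phi(\sqrt{2\log\alpha^{-1}}-\sqrt2K)+o(1)$, where $K^2$ is a minimal Kullback–Leibler divergence. We give a short, self-contained proof over the whole range of their theorem. The main observation is that, with probability bounded below, a draw from the extreme Gaussian prior can be moved into the alternative by a statistically negligible rescaling. The extreme problem is neither solved nor perturbed, and no large deviation asymptotics are used. The proof applies to arbitrary compact ellipsoids.

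*Mathematics Subject Classification:* 62G10, 62G20.

*Key words and phrases:* minimax testing, signal detection, sharp asymptotics, Gaussian prior.

## 1 Introduction

### 1.1 Model

The observation is
$$X=v+\xi,\qquad v\in l^2,$$
where the coordinates $\xi_i$ are independent standard Gaussian variables. We write $P_v$ and $E_v$ for the law of $X$ and its expectation, $|v|$ for the $l^2$-norm, and $\Phi$ for the standard Gaussian distribution function.

The hypothesis $v=0$ is to be tested against $v\in V$. A test is a measurable function $\psi(X)\in[0,1]$. Its worst type II error probability, and the minimax value at level $\alpha\in(0,1)$, are
$$\beta(\psi,V)=\sup_{v\in V}E_v(1-\psi),\qquad \beta(V,\alpha)=\inf_{\psi:\,E_0\psi\le\alpha}\beta(\psi,V).$$
The total variation distance between $P_v$ and $P_{v'}$ equals $2\Phi(|v-v'|/2)-1$. Hence every test satisfies
$$|E_v\psi-E_{v'}\psi|\le|v-v'|.\tag{1.1}$$

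### 1.2 Alternatives of interest

Given positive weights $a_i\to\infty$ and radii $\rho,R>0$, put
$$V=\Big\{v\in l^2:\ |v|\ge\rho,\ \sum_i a_iv_i^2\le R^2\Big\}.\tag{1.2}$$
This set is always assumed nonempty. The Sobolev case is $a_i=i^{2\sigma}$ with $\sigma>0$.

Our subject is the principal result of Ingster and Suslina [7], their Theorem 3.1. It determines $\beta(V,\alpha)$ up to $o(1)$ in the Sobolev case and exhibits an asymptotically minimax test. Their further theorems, on still smaller levels, sup-norm alternatives, the functional model and adaptation, are not treated here.

### 1.3 Structure of the paper

Section 2 reviews earlier work and the known proof. Section 3 states the theorem and a version for general weights. Section 4 derives the few facts we need about the extreme problem. Section 5 contains the probabilistic argument.

## 2 Previous results

### 2.1 Rates and sharp asymptotics

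For fixed $\alpha$, the separation rate $\rho\asymp R^{1/(4\sigma+1)}$ is due to Ingster [5] and the sharp asymptotics to Ermakov [1]. The book [6] develops this theory. Ji and Nussbaum [8, Section 2] explain its relation to Pinsker's theorem [10]. In that scheme one takes a Gaussian prior, leaves a margin in the radii so that the prior concentrates on the alternative, and shows that the margin costs little.

For small error probabilities, Ermakov [2, 3] obtained moderate deviation asymptotics. They are logarithmic in a wide zone and exact in a narrower one; see also [8, Remark 1]. Kim [9, Theorem 3.2] found the critical radius for arbitrary prescribed errors, up to constant factors. These statements do not give formula (3.6) below over its whole range, and we know of no proof of it other than that of Ingster and Suslina.

### 2.2 The known proof

The proof in [7] follows the Pinsker scheme and has four substantial parts.

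**(a)** The extreme problem is solved by Lagrange multipliers, and the solution is analysed in several regimes (Section 4.2 there).

**(b)** A second extreme problem, with perturbed radii, supplies a prior that concentrates on $V$. A Lipschitz property of the extreme value, based on results of [6], controls the perturbation (Remark 3.1 and Section 5.1).

**(c)** A large deviation lower estimate locates the null quantile of the log-likelihood ratio (Lemma 5.2).

**(d)** Two central limit theorems are proved, one under the mixture and one uniformly over alternatives (Lemmas 5.1 and 5.4).

### 2.3 Ideas taken from earlier work

From [7] we keep the extreme problem, the Gaussian prior, the test, and its level bound by Markov's inequality. Inequality (4.1) below is their Lemma 5.3, which we obtain without multipliers.

The change of measure in (5.6) is the usual converse argument for Stein's lemma; see Strassen [12] and Polyanskiy, Poor and Verdú [11]. The fourth moment argument in Lemma 5.1 is classical. He, Luo, Nie and Zhang [4, Lemma 3.1] give such a bound for Gaussian quadratic forms. They use it to round semidefinite relaxations by sampling a Gaussian vector and rescaling it. What we add is the combination of this kind of rounding with (1.1), and the exchange argument of Lemma 4.2. All the borrowed facts listed in this subsection are proved below.

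## 3 Main results

Consider the extreme problem
$$K^2=\min_{y\in U}F(y),\qquad F(y)=\frac12\sum_i\big(y_i-\log(1+y_i)\big),\tag{3.1}$$
$$U=\Big\{y\in l^1:\ y_i\ge0,\ \sum_i y_i\ge\rho^2,\ \sum_i a_iy_i\le R^2\Big\}.$$
By Lemma 4.1 it has a unique solution $u$. In the notation of [7], $u_i=z_i^2$ and $K=K(\rho,R)$. Put
$$w_i=\frac{u_i}{1+u_i},\qquad \delta=\max_i u_i,\qquad L=\log\alpha^{-1}.$$
The test of Ingster and Suslina is
$$\psi_\alpha=\mathbf 1_{\{t(X)>L\}},\qquad t(X)=\frac12\sum_i\big(w_iX_i^2-\log(1+u_i)\big).$$

Limits are taken as $R\to\infty$, and all other parameters may depend on $R$.

**Theorem 3.1** (Ingster and Suslina). *Let $a_i=i^{2\sigma}$, where $\sigma=\sigma_R$ stays in a fixed interval $[\sigma_0,\sigma_1]\subset(0,\infty)$. Suppose that*
$$\rho R^{-1/(2\sigma+1)}\to0,\tag{3.2}$$
*and that*
$$\alpha\to0\qquad\text{or}\qquad\rho R^{-1/(4\sigma+1)}\to\infty.\tag{3.3}$$

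*(1) Lower bounds. We have*
$$\beta(V,\alpha)\ge\Phi\big(\sqrt{2L}-\sqrt2K\big)+o(1).\tag{3.4}$$

*(2) Upper bounds. We have $E_0\psi_\alpha\le\alpha$ and*
$$\beta(\psi_\alpha,V)\le\Phi\big(\sqrt{2L}-\sqrt2K\big)+o(1).\tag{3.5}$$

*Consequently,*
$$\beta(V,\alpha)=\Phi\big(\sqrt{2\log\alpha^{-1}}-\sqrt2K\big)+o(1).\tag{3.6}$$

**Remark 3.1.** In [7], $\alpha\to0$ is a standing assumption and the second condition in (3.3) is imposed as well. The uniformity asserted there is also covered. Indeed, if (3.2) holds for $\sigma_1$, it holds for every choice of $\sigma_R\in[\sigma_0,\sigma_1]$. For $\alpha\to0$ the remainders therefore vanish along every such choice, that is, uniformly over $[\sigma_0,\sigma_1]$.

The Sobolev weights serve only to verify the hypotheses of the next statement.

**Theorem 3.2.** *Assertions (1) and (2) hold for any family of alternatives (1.2) and levels $\alpha$ such that*
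$$\delta\to0,\qquad K+L\to\infty.\tag{3.7}$$

Both theorems are proved in Section 5. In terms of Section 2.2, part (a) is replaced by one feasible variation of $u$, and part (b) by rescaling a draw from the unperturbed prior. Part (c) becomes the single line (5.6). Of part (d), there remains one limit theorem, for a sum that does not depend on the signal.

## 4 Some properties of the extreme problem

### 4.1 General weights

**Lemma 4.1.** *Problem (3.1) has a unique solution $u$, and $\sum_i u_i=\rho^2$. Moreover,*
$$\sum_i w_i(y_i-u_i)\ge0\quad\text{for all }y\in U,\tag{4.1}$$
$$\sum_i w_i^2\le\sum_i w_iu_i\le4K^2\le\sum_i u_i^2\le(1+\delta)^2\sum_i w_i^2.\tag{4.2}$$

**Proof.** The set $U$ is convex, closed and bounded in $l^1$. Its elements have uniformly small tails because $a_i\to\infty$, so $U$ is compact. The function $F$ is Lipschitz and strictly convex on $U$, which gives existence and uniqueness. If $\sum u_i>\rho^2$, multiplying $u$ by a factor slightly below 1 would keep it in $U$ and decrease $F$.

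The left side of (4.1) is twice the right derivative of $F(u+s(y-u))$ at $s=0$, so it is nonnegative. Termwise differentiation is allowed because the derivative of the $i$-th term is bounded by $|y_i-u_i|$.

Integrating $s/(1+x)\le s/(1+s)\le s$ over $s\in[0,x]$ gives
$$\frac{x^2}{2(1+x)}\le x-\log(1+x)\le\frac{x^2}2.$$
Together with $w_i\le u_i\le(1+\delta)w_i$, this proves (4.2). $\square$

### 4.2 Sobolev weights

**Lemma 4.2.** *The assumptions of Theorem 3.1 imply (3.7).*

**Proof.** Put
$$m=\big\lfloor(R^2/2\rho^2)^{1/(2\sigma)}\big\rfloor,\qquad M=\big\lceil(2R^2/\rho^2)^{1/(2\sigma)}\big\rceil.$$
By (3.2) we have $R/\rho\to\infty$, so $m\asymp M\asymp(R/\rho)^{1/\sigma}\to\infty$.

Let $(e_i)$ be the standard basis and choose $j$ with $u_j=\delta>0$. For small $s>0$, the sequence
$$y=\Big(1-\frac s{\rho^2}\Big)u-se_j+\frac{2s}m(e_1+\dots+e_m)$$
is nonnegative and has sum $\rho^2$. Also,
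$$\sum_i a_iy_i\le R^2-sR^2/\rho^2+2sm^{2\sigma}\le R^2.$$
Thus $y\in U$, and (4.1) gives
$$\frac\delta{1+\delta}=w_j\le\frac2m\sum_{i\le m}w_i\le\frac{2\rho^2}m\asymp\big(\rho R^{-1/(2\sigma+1)}\big)^{2+1/\sigma}\to0.$$
Hence $\delta\to0$.

Next, $\sum_{i>M}u_i\le R^2M^{-2\sigma}\le\rho^2/2$, so $\sum_{i\le M}u_i\ge\rho^2/2$. By (4.2) and the Cauchy–Schwarz inequality,
$$4(1+\delta)^2K^2\ge\sum_i u_i^2\ge\frac{\rho^4}{4M}\asymp\big(\rho R^{-1/(4\sigma+1)}\big)^{4+1/\sigma}.$$
Either condition in (3.3) therefore gives $K+L\to\infty$. $\square$

## 5 Proofs of Theorems

By Lemma 4.2, only Theorem 3.2 needs proof. We may assume $\delta\le1$. The inequalities of Sections 5.1–5.3 are nonasymptotic.

### 5.1 The prior and the statistic

Let $g_i=\sqrt{u_i}\,\zeta_i$, where $\zeta$ is an independent copy of $\xi$. Since $E|g|^2=\rho^2$, the vector $g$ lies in $l^2$ almost surely.

The law of $g+\xi$ is $\prod_i\mathcal N(0,1+u_i)$, and its density with respect to $P_0$ is $e^t$. Indeed, on the first $n$ coordinates the density is the exponential of the $n$-th partial sum of $t$. Since $\sum\log(1+u_i)<\infty$, monotone convergence gives the claim on cylinder sets, and hence on all measurable sets. In particular $E_0e^t=1$, and Markov's inequality yields
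$$E_0\psi_\alpha\le e^{-L}=\alpha.$$

Expanding the squares and using $w_i(1+u_i)=u_i$, we get, for every $v\in l^2$,
$$t(v+\xi)=K^2+Z+\Delta(v),\tag{5.1}$$
where
$$Z=\frac12\sum_i w_i(\xi_i^2-1),\qquad \Delta(v)=D(v)+\sum_i w_iv_i\xi_i,\qquad D(v)=\frac12\sum_i w_i(v_i^2-u_i).$$
These series converge absolutely almost surely, because $\sum w_i<\infty$. The variable $Z$ does not depend on $v$. Write
$$G(x)=P(K^2+Z\le x).$$

### 5.2 Lower bounds

Consider the cone
$$\mathcal C=\Big\{v\in l^2\setminus\{0\}:\ \sum_i a_iv_i^2\le\frac{R^2}{\rho^2}|v|^2\Big\}.$$
If $v\in\mathcal C$, then $\rho v/|v|\in V$.

**Lemma 5.1.** $P(g\in\mathcal C)\ge1/60$.

**Proof.** The numbers $c_i=(a_i-R^2/\rho^2)u_i$ are absolutely summable, and $\sum c_i\le0$. Up to a null set, $g\in\mathcal C$ means $\sum c_i\zeta_i^2\le0$. This holds whenever $Y=\sum c_i(\zeta_i^2-1)\le0$.

If all $c_i$ vanish, we are done. Otherwise rescale them so that $EY^2=2\sum c_i^2=1$. Since $E(\zeta_i^2-1)^4=60$,
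$$EY^4=48\sum_i c_i^4+12\Big(\sum_i c_i^2\Big)^2\le15.$$
Since $EY=0$, we have $E|Y|=2E|Y|\mathbf 1_{\{Y\le0\}}\le2P(Y\le0)^{1/2}$. Hölder's inequality now gives
$$1=(EY^2)^3\le(E|Y|)^2\,EY^4\le60\,P(Y\le0).\qquad\square$$

**Proposition 5.1.** *For every $h>0$,*
$$\beta(V,\alpha)\ge G(L-2h)-60\Big(\sqrt{2\delta}+e^{-h}+\frac{6\delta K^2}{h^2}\Big).\tag{5.2}$$

**Proof.** Fix a test $\psi$ with $E_0\psi\le\alpha$, and define
$$r(v)=\big||v|-\rho\big|+E_v\big(\psi\mathbf 1_{\{t\le L-h\}}\big)+P(\Delta(v)>h).\tag{5.3}$$
By (5.1), the inequality $t>L-h$ forces $K^2+Z>L-2h$ or $\Delta(v)>h$. For $v\in\mathcal C$, the point $v'=\rho v/|v|$ belongs to $V$ and lies at distance $||v|-\rho|$ from $v$. So (1.1) gives
$$1-\beta(\psi,V)\le E_{v'}\psi\le\big||v|-\rho\big|+E_v\psi\le r(v)+1-G(L-2h).$$
As $r\ge0$, Lemma 5.1 implies
$$G(L-2h)-\beta(\psi,V)\le\inf_{v\in\mathcal C}r(v)\le60\,Er(g).\tag{5.4}$$

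It remains to average the three terms of (5.3). For the first, $\sum u_i=\rho^2$ gives
$$E\big||g|-\rho\big|\le\frac{E\big||g|^2-\rho^2\big|}{\rho}\le\frac{(2\sum_i u_i^2)^{1/2}}\rho\le\sqrt{2\delta}.\tag{5.5}$$
Since $g+\xi$ has density $e^t$, the mean of the second term is
$$E_0\big(e^t\psi\mathbf 1_{\{t\le L-h\}}\big)\le e^{L-h}\alpha=e^{-h}.\tag{5.6}$$
The mean of the third term is at most $E\Delta(g)^2/h^2$, and by (4.2),
$$E\Delta(g)^2=\frac12\sum_i w_i^2u_i^2+\sum_i w_i^2u_i\le\Big(\frac{\delta^2}2+\delta\Big)4K^2\le6\delta K^2.$$
Substituting these three bounds in (5.4) proves (5.2). $\square$

### 5.3 Upper bounds

**Proposition 5.2.** *For every $h>0$,*
$$\beta(\psi_\alpha,V)\le G(L+h)+\frac{4\delta K^2}{h^2}+\frac\delta h.\tag{5.7}$$

**Proof.** Let $v\in V$. Then $(v_i^2)\in U$, so $D=D(v)\ge0$ by (4.1). The variable $\Delta(v)$ has mean $D$, and by (4.2) its variance is
$$\sum_i w_i^2v_i^2\le\delta\sum_i w_iv_i^2\le\delta(4K^2+2D).$$
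Chebyshev's inequality gives
$$P(\Delta(v)<-h)\le\frac{\delta(4K^2+2D)}{(h+D)^2}\le\frac{4\delta K^2}{h^2}+\frac\delta h.$$
Finally, $P_v(t\le L)\le G(L+h)+P(\Delta(v)<-h)$ by (5.1). $\square$

### 5.4 Proof of Theorem 3.2

Passing to subsequences, we may assume that $K$ is bounded or that $K\to\infty$. Recall that $\beta(V,\alpha)\le\beta(\psi_\alpha,V)$, since $\psi_\alpha$ has level $\alpha$.

*Case 1: $K$ is bounded.* Then $L\to\infty$. By (4.2), $EZ^2\le2K^2$, so $G(L/2)\to1$. Taking $h=L/4$ in (5.2) gives $\beta(V,\alpha)\to1$. Also $\Phi(\sqrt{2L}-\sqrt2K)\to1$, so (3.4) and (3.5) hold.

*Case 2: $K\to\infty$.* Write
$$\frac Z{\sqrt2K}=\sum_j b_j(\xi_j^2-1),\qquad b_j=\frac{w_j}{2\sqrt2K}.$$
Here $\max_j b_j\to0$, and $\sum b_j^2\to1/2$ by (4.2). For fixed real $s$, the logarithm of the characteristic function of this sum is
$$\sum_j\Big(-\tfrac12\log(1-2\mathrm isb_j)-\mathrm isb_j\Big)=-s^2(1+o(1))\sum_j b_j^2\to-\frac{s^2}2.$$
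The sum is thus asymptotically standard Gaussian. Since $\Phi$ is continuous,
$$\sup_x\Big|G(x)-\Phi\Big(\frac{x-K^2}{\sqrt2K}\Big)\Big|\to0.\tag{5.8}$$

Take $h=\delta^{1/3}K+K^{1/2}$. Then $h\to\infty$, $h/K\to0$ and $\delta K^2/h^2\le\delta^{1/3}\to0$. By (5.2), (5.7) and (5.8), both $\beta(V,\alpha)$ and $\beta(\psi_\alpha,V)$ equal
$$\Phi\Big(\frac{L-K^2}{\sqrt2K}\Big)+o(1).$$

To finish, put $x=\sqrt{2L}-\sqrt2K$. Then
$$\frac{L-K^2}{\sqrt2K}=\theta x,\qquad \theta=\frac{\sqrt L+K}{2K}=1+\frac x{2\sqrt2K}\ge\frac12.$$
By the mean value theorem,
$$|\Phi(\theta x)-\Phi(x)|\le\frac{x^2\,\Phi'(x/2)}{2\sqrt2K}=O(1/K),$$
whatever the value of $L$. This proves (3.4) and (3.5). Theorem 3.2 follows, and by Lemma 4.2 so does Theorem 3.1. $\square$
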